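# A Sharp Aggregation Threshold for the Communication Complexity of Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MFPO algorithm of Yue, Hua, Chen and Ren finds an $\epsilon$-stationary policy in $\tilde{\mathcal O}(\epsilon^{-1})$ communication rounds. Its agents all face the same MDP, so one might expect more local interaction to replace most of these rounds. We show that this depends on how accurately the server obtains the average of the uploads, measured in standard errors of that average. Below one standard error, $\mathcal O(\log(1/\epsilon))$ rounds suffice. Above it, $\tilde\Omega(\epsilon^{-1})$ rounds are necessary for every polynomial interaction budget, even when each agent could solve the problem alone. The lower bound holds for all linear-span protocols and, under finite precision, for arbitrary randomized protocols that use the policy as a black box. A variant of MFPO matches it, giving span protocols the tight rate $\Theta(1/(\epsilon\log m))$ over a wide range of budgets of $m$ trajectories per agent.

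## I. Introduction

In Federated Reinforcement Learning (FRL), $N$ agents explore copies of an environment, and a server combines their updates without receiving their trajectories. Yue et al. [1] proved that their algorithm MFPO reaches $\mathbb E\|\nabla J\|^2\le\epsilon$ with $\tilde{\mathcal O}(N^{-1}\epsilon^{-3/2})$ trajectories per agent and $\tilde{\mathcal O}(\epsilon^{-1})$ rounds. Their theorem trades local steps against batch size, but the number of rounds is the same along the whole tradeoff.

Can more interaction, or a better local method, reduce that number? The usual lower-bound arguments give different agents different objectives, or limit what one agent can compute. Here the objective is shared, and an agent with $\mathcal O(\epsilon^{-3/2})$ trajectories needs no help.

We identify a different obstacle. Every agent may find a stationary policy, while the solutions of different agents are forced to be almost orthogonal. The mean of orthogonal vectors lies exactly one standard error from zero. A server that resolves the mean no better than this cannot use it.

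**Contributions.** Suppose the server receives each average up to $c$ standard errors. Under the assumptions of [1], we prove the following.

- For $c>1$, every linear-span protocol needs $\Omega\big(1/(\epsilon\log(m+\log N))\big)$ rounds. This holds for every $N\ge2$, with unlimited local computation and unlimited uploads.
- With finite precision, $\tilde\Omega(\epsilon^{-1})$ rounds are needed already at $c=1$, for arbitrary black-box protocols and message encodings.
- A variant of MFPO matches the first bound and keeps the linear speedup.
- For $c<1$, $\mathcal O(\log(1/\epsilon))$ rounds suffice once a single agent can solve the problem.

The hard instances have exponentially large dimension. The lower bounds therefore concern dimension-free guarantees, such as those of [1].

## II. Related Work

MFPO builds on STORM [2] and STEM [3]. The result of Drori and Shamir [4], cited in [1] in support of the rate $\epsilon^{-1}$, concerns SGD. Carmon et al. [5] and Arjevani et al. [6] bound the number of oracle calls in nonconvex optimization. Paczolay et al. [7] do so for black-box policy optimization.

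For communication, Patel et al. [8] obtain $\Omega(\epsilon^{-1})$ rounds from heterogeneous objectives. For identical objectives their bound vanishes as local work grows. Zhou et al. [9] bound rounds of parallel queries, with no adaptive work inside a round. Tyurin [10] treats identical objectives with sparsified messages. We know of no earlier polynomial round lower bound for identical agents that can each solve the problem and send messages of any length.

Our aggregation model comes from robust learning [11], [12] and is related to $k$-wise statistical queries [13]. The closest lower bound is by Shi et al. [14], who let a robust aggregator hide the next coordinate of a chain in order to bound the number of oracle calls. We use the aggregator in a similar way, but must keep the chain hidden however many samples the agents have.

Chain functions and random embeddings follow [5], and span protocols follow [15]. Tensor powering and the rectangle property of transcripts are standard. The new ingredient is a smooth chain on which the subspaces reachable by different agents separate doubly exponentially fast. Our upper bounds use private momentum [11], corrected local steps [8], [16], and error feedback [17].

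## III. Federated Reinforcement Learning with Inexact Aggregation

Consider an MDP with horizon $H$, discount $\gamma<1$ and rewards in $[0,R_{\max}]$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a trajectory law $p(\tau|\theta)$, and $J(\theta)$ is minus its expected return. Write $g(\theta;\tau)$ for the REINFORCE estimator and $w(\theta,\theta';\tau)=p(\tau|\theta')/p(\tau|\theta)$.

There are $N\ge2$ agents with independent copies of the MDP, starting from $\theta=0$. Each collects at most $m$ trajectories in total, that is, $Hm$ interactions. After $R$ rounds the server outputs $\hat\theta$. The protocol *succeeds* if $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$.

For uploads $x_1,\dots,x_N$ with mean $\bar x$, the standard error is defined by
$$\mathrm{se}(x)^2=\frac1{N(N-1)}\sum_i\|x_i-\bar x\|^2 .$$
Expanding the squares gives
$$\|\bar x\|^2-\mathrm{se}(x)^2=\frac1{N(N-1)}\sum_{i\ne i'}\langle x_i,x_{i'}\rangle. \tag{1}$$

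**Definition 1.** An aggregator is *$c$-accurate* if it broadcasts a vector $\hat x$ with $\|\hat x-\bar x\|\le c\cdot\mathrm{se}(x)$.

The server sees only the aggregates. Errors may depend on the instance, the protocol and the past of the run. We study two classes of protocols.

***1) Span protocols.*** Each agent holds a linear subspace, initially $\{0\}$. For $\theta,v$ in its subspace, a state $s$ it has visited and any action $a$, it may add $\nabla\log\pi_\theta(a|s)$ and $\nabla^2\log\pi_\theta(a|s)v$. It may do so arbitrarily often.

In a round, the agents simultaneously upload any number of tuples $(x_1,\dots,x_N)$ from their subspaces. Each tuple's aggregate is added to every subspace, and $\hat\theta$ lies in the span of the aggregates. Coefficients may be chosen by any rule. This class contains MFPO with any hyperparameters.

***2) Black-box protocols with precision $\eta$ and limit $Q$.*** Agents act and compute arbitrarily, with private randomness and fresh shared randomness in each round. Each learns about the policy only through at most $Q$ evaluations. An evaluation at any state $s$ and any $\|\theta\|\le Q$ returns $\log\pi_\theta(a|s)$ and its gradient for all $a$, each up to error $\eta$.

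In a round, each agent uploads an arbitrary vector in the unit ball of a Euclidean space of any prescribed dimension. The aggregate satisfies $\|\hat x-\bar x\|\le c\cdot\mathrm{se}(x)+\eta$. The output has norm at most $Q$. The limit $Q$ affects only the dimension of the hard instance.

## IV. The Tagged Chain: A Hard Instance for Federated Policy Optimization

The parameter is divided into $T$ layers, all of which must be large at a stationary point. The gradient that moves one layer carries a tag of the sampled state. The next layer receives two copies of this tag, the following one four, and so on.

Fix integers $n,k\ge1$ and $\epsilon\le10^{-5}$. Put
$$\lambda=16\sqrt\epsilon,\qquad T=\lfloor1/(56\lambda^2)\rfloor=\Theta(1/\epsilon).$$
Matrices are treated as vectors with the Frobenius norm. Hessians are measured in operator norm.

***1) Tags and registers.*** Let $\mathsf E=\mathbb R^{n+1}$ have basis $e_0,\dots,e_n$. The tag of $s\in[n]$ is $t_s=(e_0+e_s)/\sqrt2$. Register $p$ is $\mathsf E_p=\mathsf E^{\otimes2^p}$, so $\mathsf E_p\otimes\mathsf E_p=\mathsf E_{p+1}$. Set
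$$\mathsf B=\mathsf E_0\otimes\cdots\otimes\mathsf E_k,\qquad \mathsf C=\mathsf E_{k+1},\qquad \mathsf V=\mathrm{Sym}(\mathsf B),$$
where $\mathrm{Sym}(U)$ denotes the symmetric matrices with range in $U$.

Pairing equal registers identifies $\mathsf B\otimes\mathsf B$ with $\mathsf E_1\otimes\cdots\otimes\mathsf E_{k+1}$. This rearranges $X\in\mathsf V$ into a matrix $X^\flat\in(\mathsf E_1\otimes\cdots\otimes\mathsf E_k)\otimes\mathsf C$. Define the linear isometry
$$\Lambda_sX=t_s\otimes X^\flat\in\mathsf B\otimes\mathsf C .$$

***2) The chain.*** Let $\kappa_0=0.01/\sqrt{\dim\mathsf B}$, $\psi(x)=\sqrt{x^2+\kappa_0^2}-\kappa_0$ and $\varphi(x)=\int_0^x\psi$. For a symmetric matrix $X$ put $\Phi(X)=\operatorname{tr}\varphi(X)$. Fix a unit vector $X_0\in\mathsf V$ and define
$$\mathcal D(X,Z)=\begin{pmatrix}X&Z\\Z^\top&0\end{pmatrix},\qquad q_s(X_1,\dots,X_T)=\sum_{j=1}^T\Big[4\Phi(X_j)+\Phi\big(\mathcal D(X_j,\Lambda_sX_{j-1})\big)\Big].$$

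Fix a smooth nondecreasing $\chi$ with $\chi(r)=r$ for $r\le1$ and $\chi(r)=2$ for $r\ge3$. Let $\varrho(Y)=\chi(\|Y\|)Y/\|Y\|$, with $\varrho(0)=0$. On the direct sum $\mathcal Y$ of $T$ copies of $\mathsf V$, set
$$F_s(Y)=q_s(\varrho(Y_1),\dots,\varrho(Y_T)),\qquad f_s(y)=\lambda^2F_s(y/\lambda).$$

***3) The MDP.*** The initial state is uniform on $[n]$. There are two actions, and action $a\in\{0,1\}$ earns reward $a$. The process then enters an absorbing state with zero reward and a uniform policy. For a linear map $W:\mathcal Y\to\mathbb R^d$ with all singular values in $[1/2,2]$, let
$$\pi_\theta(1|s)=\tfrac12+f_s(W^\top\theta),\qquad\text{so that}\qquad J(\theta)=-\tfrac12-\tfrac1n\sum_sf_s(W^\top\theta).$$

## V. Theoretical Analysis

### A. Notations and Assumptions

We use the two assumptions of [1].

**Assumption 1.** $\|\nabla\log\pi_\theta(a|s)\|\le\beta_1$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le\beta_2$ for all $\theta,s,a$.

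**Assumption 2.** For all $\theta,\theta'$ and $\tau\sim p(\cdot|\theta)$, we have $\mathbb E\|g(\theta;\tau)-\nabla J(\theta)\|^2\le\sigma_g^2$ and $\mathrm{Var}\,w(\theta,\theta';\tau)\le\sigma_w^2$.

Asymptotic notation hides dependence on these constants and on $H,\gamma,R_{\max},c$. We write $\log$ for $\log_2$, and $\mathcal Y_{\le\ell}$ for the first $\ell$ layers.

The *overlap* of two subspaces is the largest inner product between their unit vectors. It equals the operator norm of the product of their projectors, so it is multiplicative under tensor products.

We need two known facts.

**Fact 1** ([18]; see the proofs of Lemmas 1 and 3 in [1]). Under Assumptions 1 and 2, $g$ is bounded, and there is a dimension-free $L$ with the following properties. The function $J$ is $L$-smooth. For $\tau\sim p(\cdot|\theta)$, the vector
$$g^\Delta(\theta,\theta';\tau)=g(\theta;\tau)-w(\theta,\theta';\tau)g(\theta';\tau)$$
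has mean $\nabla J(\theta)-\nabla J(\theta')$ and second moment at most $L^2\|\theta-\theta'\|^2$.

**Fact 2** (Gaussian maximal correlation, [19, Ch. 10]). Project a standard Gaussian vector onto two subspaces of overlap $\rho$. Any square-integrable functions of the two respective projections have correlation at most $\rho$ in absolute value.

### B. Main Results

In both lower bounds the instance has two actions and satisfies Assumptions 1 and 2 with absolute constants.

**Theorem 1 (span protocols).** Let $c>1$, $N\ge2$ and $m\ge1$. Let $k$ be the least positive integer with $2^k\ge(m+1)\ln\big(1+N/(c^2-1)\big)$. There are an instance and a deterministic $c$-accurate aggregator for which every span protocol with $R<T/k$ has $\|\nabla J(\hat\theta)\|^2\ge4\epsilon$ with probability at least $0.99$. Hence success requires
$$R=\Omega\Big(\frac1{\epsilon\log(m+\log N)}\Big).$$

**Theorem 2 (black-box protocols).** Let $c\ge1$, $N\ge2$, $m,Q\ge1$ and $\eta\in(0,1)$. There is a dimension $d$ in which every black-box protocol that succeeds on all such instances, under all admissible errors, has
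$$R=\Omega\Big(\frac1{\epsilon\log(mN/(\epsilon\eta))}\Big).$$

**Theorem 3 (matching protocol).** Let Assumptions 1 and 2 hold, and let $c\ge0$. For every integer $1\le K\le1/\epsilon$, a span protocol succeeds against every $c$-accurate aggregator with
$$R=\mathcal O\big(1/(K\epsilon)\big),\qquad m=\mathcal O\big(N^{-1}\epsilon^{-3/2}+5^K/\epsilon\big).$$

**Theorem 4 (below the threshold).** Let Assumptions 1 and 2 hold, and let $c<1$. A span protocol succeeds with $R=\mathcal O(\log(1/\epsilon))$ and $m=\mathcal O(\epsilon^{-3/2})$. A black-box protocol achieves the same $R$ with $m,Q=\mathcal O(\epsilon^{-2})$, provided $\eta$ is at most a small constant times $\epsilon^{3/2}/N$.

**Corollary 1.** Fix $c>1$ and $\delta>0$. Suppose $N\le2^m$ and $C(N^{-1}\epsilon^{-3/2}+\epsilon^{-1-\delta})\le m\le2^{1/\epsilon}$ for a large constant $C$. Then the dimension-free round complexity of span protocols is $\Theta(1/(\epsilon\log m))$.

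*Proof.* Theorem 1 gives the lower bound. Since $m\epsilon\ge(Cm^{\delta})^{1/(1+\delta)}$, Theorem 3 applies with $K=\Theta(\log m)$. ∎

**Corollary 2 (MFPO with exact averaging).** Take the instance and $k$ of Theorem 1 with $c=2$. Suppose $N\ge C^m/\epsilon$ for a large absolute constant $C$. Run MFPO with exact averages, any synchronization period and batch sizes, and any prescribed stepsizes and momenta in $[0,1]$. If $R+1<T/k$, then every averaged iterate has $\mathbb E\|\nabla J(\bar\theta^{(t)})\|^2>\epsilon$.

***Remarks.*** For $N\le\epsilon^{-1/2+\delta}$, Corollary 1 improves the round bound of [1] to $\mathcal O(1/(\epsilon\log(1/\epsilon)))$ with $\mathcal O(HN^{-1}\epsilon^{-3/2})$ interactions. Above the threshold, no polynomial increase in interaction improves it further.

The standard guarantee for robust aggregation never lies below the threshold. With $N$ honest and $f$ faulty agents, the $(f,\kappa)$-robustness of [12] gives $c$-accuracy with $c^2=\kappa(N-1)$. That paper shows $\kappa\ge f/(N-f)$, so $c\ge1$ for one fault and $c>1$ for two. Our bounds thus apply to any protocol in the respective class whose correctness rests only on that guarantee.

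### C. Detailed Proofs

We first show that the instance is admissible and that stationarity requires reaching the last layer.

**Lemma 1.** The tagged chain satisfies Assumptions 1 and 2 with absolute constants. If the last layer of $W^\top\theta$ has norm less than $\lambda$, then $\|\nabla J(\theta)\|^2\ge4\epsilon$.

*Proof.* The function $\psi$ is even and 1-Lipschitz, and $\max\{0,|x|-\kappa_0\}\le\psi(x)\le|x|$. The function $\Phi$ is smooth, with
$$\nabla\Phi(X)=\psi(X)=(X^2+\kappa_0^2I)^{1/2}-\kappa_0I\succeq0 .$$
If $X$ and $X'$ have eigenpairs $(\mu_a,u_a)$ and $(\mu'_b,u'_b)$, then
$$\|\psi(X)-\psi(X')\|^2=\sum_{a,b}(\psi(\mu_a)-\psi(\mu'_b))^2\langle u_a,u'_b\rangle^2\le\|X-X'\|^2. \tag{2}$$
Hence $\|\nabla^2\Phi\|\le1$ and $|\Phi(X)|\le\|X\|^2/2$. Since $\|\mathcal D(X,Z)\|^2=\|X\|^2+2\|Z\|^2$, we get $\|\nabla^2q_s\|\le7$ and $|F_s|\le14T$.

The gradient in layer $j$ is
$$\nabla_jq_s=4\psi(X_j)+\psi\big(\mathcal D(X_j,\Lambda_sX_{j-1})\big)_{11}+2\Lambda_s^*\,\psi\big(\mathcal D(X_{j+1},\Lambda_sX_j)\big)_{12}, \tag{3}$$
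where subscripts denote blocks and the last term is absent for $j=T$. Its norm is at most $16$ when all layers have norm at most $2$.

The first two derivatives of $\varrho$ are bounded by absolute constants, and the Hessian terms containing its second derivative are block diagonal. Thus $\|\nabla F_s\|=\mathcal O(\sqrt T)$ and $\|\nabla^2F_s\|=\mathcal O(1)$. After scaling, $|f_s|\le1/4$ and the first two derivatives of $f_s$ are $\mathcal O(1)$. All action probabilities lie in $[1/4,3/4]$. This gives Assumption 1, and also Assumption 2 because $g$ is bounded and $w\le3$.

Now suppose $\|Y_T\|<1$, and let $j$ be the first layer with $\|Y_j\|<1$. Then $\|X_{j-1}\|\ge1$, and $\varrho$ is the identity near $Y_j$, so $\nabla_jF_s$ equals (3).

The matrix $\psi(\mathcal D(X_{j+1},0))$ is block diagonal. By (2), the last term of (3) therefore has norm at most $2\|X_j\|$. Also by (2), the middle term is within $\|X_j\|$ of
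$$\psi\big(\mathcal D(0,\Lambda_sX_{j-1})\big)_{11}=t_st_s^\top\otimes P,\qquad P=\psi\Big(\big(X_{j-1}^\flat X_{j-1}^{\flat\top}\big)^{1/2}\Big).$$
Here we used $\mathcal D(0,Z)^2=\mathrm{diag}(ZZ^\top,Z^\top Z)$, $\psi(0)=0$ and $\|t_s\|=1$.

By the choice of $\kappa_0$, we have $\|P\|\ge0.99$ and $\|\psi(X_j)\|\ge\|X_j\|-0.01$. Every $t_st_s^\top$ has $(0,0)$ entry $1/2$, so $G=\frac1n\sum_st_st_s^\top\otimes P$ has norm at least $0.495$. Both $G$ and $\psi(X_j)$ are positive semidefinite, so their inner product is nonnegative. Using $\sqrt{a^2+b^2}\ge\frac35a+\frac45b$,
$$\Big\|\frac1n\sum_s\nabla_jF_s\Big\|\ge\frac35(0.495)+\frac{16}5\big(\|X_j\|-0.01\big)-3\|X_j\|>\frac14 .$$
Therefore $\|\nabla J\|\ge\lambda/8=2\sqrt\epsilon$. ∎

Next we describe what an agent can reach. For $\mathcal Z\subseteq[n]$ let $S=\mathrm{span}\{t_s:s\in\mathcal Z\}$. For an integer $a$, form $\mathsf B^a$ and $\mathsf C^a$ from $\mathsf B$ and $\mathsf C$ by replacing every register $\mathsf E_p$ with $p<a$ by $S^{\otimes2^p}$. For $\ell\ge0$ put
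$$\mathcal U^\ell(\mathcal Z)=\bigoplus_{j=1}^T\mathrm{Sym}(\mathsf B^{j-\ell}).$$
This subspace contains $\mathcal Y_{\le\ell}$ and increases with $\ell$ and $\mathcal Z$.

**Lemma 2.** If $s\in\mathcal Z$ and $y,v\in\mathcal U^\ell(\mathcal Z)$, then $\nabla f_s(y)$ and $\nabla^2f_s(y)v$ lie in $\mathcal U^\ell(\mathcal Z)$.

*Proof.* The rearrangement sends two copies of register $p$ to register $p+1$. It therefore identifies $\mathsf B^{a-1}\otimes\mathsf B^{a-1}$ with registers $1,\dots,k+1$ of $\mathsf B^a\otimes\mathsf C^a$. Register $0$ of $\mathsf B^a$ contains $t_s$. Hence
$$\Lambda_s\,\mathrm{Sym}(\mathsf B^{a-1})\subseteq\mathsf B^a\otimes\mathsf C^a,\qquad\Lambda_s^*(\mathsf B^a\otimes\mathsf C^a)\subseteq\mathrm{Sym}(\mathsf B^{a-1}).$$
For the second inclusion, note that $\Lambda_s^*$ contracts register $0$ with $t_s$, undoes the rearrangement and symmetrizes.

The map $\varrho$ only rescales, and $X_0\in\mathsf V=\mathrm{Sym}(\mathsf B^{-\ell})$. So for $a=j-\ell$, the matrix $\mathcal D(X_j,\Lambda_sX_{j-1})$ has range in $\mathsf B^a\oplus\mathsf C^a$. Applying $\psi$ does not enlarge the range, because $\psi(0)=0$. All three terms of (3) thus lie in $\mathrm{Sym}(\mathsf B^{j-\ell})$.

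The derivative of $\varrho$ at $Y_j$ is symmetric and maps any $u$ into $\mathrm{span}\{Y_j,u\}$. This proves the claim for the gradient. Differentiating along $v$ proves it for the Hessian. ∎

The subspaces of different agents separate within $k$ layers.

**Lemma 3.** Let $\mathcal Z,\mathcal Z'$ be disjoint sets of size at most $m$. The parts of $\mathcal U^\ell(\mathcal Z)$ and $\mathcal U^\ell(\mathcal Z')$ in layers $j>\ell+k$ have overlap at most $\rho=\exp(-2^k/(m+1))$.

*Proof.* A vector $x=\sum_{s\in\mathcal Z}a_s(e_0+e_s)$ has $x_0=\sum_s a_s$ and
$$\|x\|^2=x_0^2+\sum_s a_s^2\ge(1+1/m)x_0^2 .$$
Vectors from the two tag spans share only coordinate $0$, so these spans have overlap at most $m/(m+1)$. For $j>\ell+k$, layer $j$ of $\mathcal U^\ell(\mathcal Z)$ lies in $S^{\otimes(2^{k+2}-2)}$. The overlap in that layer is at most $(m/(m+1))^{2^k}\le\rho$. Distinct layers are orthogonal. ∎

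In the lower-bound proofs, we draw each agent's $m$ initial states in advance and call their set $\mathcal Z_i$. Two of these sets intersect with probability at most $N^2m^2/(2n)$.

**Proof of Theorem 1.** Take $W=I$ and $n=50N^2m^2$, so the sets $\mathcal Z_i$ are disjoint with probability at least $0.99$. Assume they are.

The aggregator treats each layer separately. It returns the layer's mean if its norm exceeds $c$ times the layer's standard error, and zero otherwise. Squared standard errors add over layers, so this rule is $c$-accurate.

We claim that the aggregates of the first $r$ rounds lie in $\mathcal Y_{\le rk}$. This is vacuous for $r=0$. If it holds for $r$, then by Lemma 2 agent $i$ stays in $\mathcal U^{rk}(\mathcal Z_i)$ until round $r+1$.

Let $x_1,\dots,x_N$ be the components of an uploaded tuple in a layer $j>(r+1)k$. By (1) and Lemma 3,
$$\|\bar x\|^2-\mathrm{se}(x)^2\le\frac\rho N\sum_i\|x_i\|^2=\rho\big(\|\bar x\|^2+(N-1)\mathrm{se}(x)^2\big).$$
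Thus
$$\|\bar x\|^2\le\Big(1+\frac{N\rho}{1-\rho}\Big)\mathrm{se}(x)^2\le c^2\,\mathrm{se}(x)^2$$
by the choice of $k$. The layer is set to zero, which proves the claim. If $Rk<T$, the last layer of $\hat\theta$ is zero and Lemma 1 applies. ∎

**Proof of Corollary 2.** Compare the exact run with a run that uses the aggregator above. Give them the same states and maximally coupled actions.

There are at most $m$ steps, and all parameters and directions have norm $\mathcal O(m^2)$. Each aggregation error is therefore $\mathcal O(m^2/\sqrt N)$. On this instance $\pi$, $g$ and $wg$ are bounded and Lipschitz in their parameters. So each step multiplies the largest expected distance between corresponding variables by at most an absolute constant, and adds $\mathcal O(m^2/\sqrt N)$. This distance stays below $C_0^m/\sqrt N$ for an absolute $C_0$.

Apply Theorem 1 to the second run, with one extra round that aggregates the iterates of step $t$. For large $C$,
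$$\mathbb E\|\nabla J(\bar\theta^{(t)})\|\ge1.98\sqrt\epsilon-\mathcal O(C_0^m/\sqrt N)>\sqrt\epsilon,$$
and Jensen's inequality finishes the proof. ∎

For arbitrary messages, the aggregator cannot inspect layers. Instead it keeps a low-dimensional part of each message, and we show that the remainders are almost orthogonal.

**Proof of Theorem 2.** It suffices to treat $c=1$. Set
$$\xi=\frac{\eta^4}{3200T},\qquad G=\big\lceil(5/\eta)^{N/\xi}\big\rceil,\qquad\mathcal N=G^{NT},\qquad\delta=\frac{\xi}{2N\mathcal N}.$$
Let $n=\lceil N^2m^2/\delta\rceil$, and let $k$ be the least positive integer with $\rho\le\delta/(4N)$. Since $\log(1/\delta)$ is polynomial in $N/(\epsilon\eta)$, we have $k=\mathcal O(\log(mN/(\epsilon\eta)))$. We show that every protocol with $Rk<T$ fails.

Give $W$ independent centered Gaussian entries of variance $1/d$. Give the $n$ states independent uniform names in $[0,1]$, and let the policy be uniform at all other states. Agents observe the names. Let $\mathcal F_r$ be generated by the restriction of $W$ to $\mathcal Y_{\le rk}$ and the shared randomness through round $r$. We define ideal answers and then show that they are admissible with high probability.

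*Step 1: ideal evaluations.* Suppose an agent evaluates at $(\theta,s)$ after $r$ rounds, having visited the set $\mathcal Z$ of initial states. If $s\notin\mathcal Z$, report the uniform policy with zero gradient. Otherwise let $y$ be the projection of $W^\top\theta$ onto $\mathcal U^{rk}(\mathcal Z)$, and compute the answer from $f_s(y)$ and $W\nabla f_s(y)$. By Lemma 2, this uses only the restriction of $W$ to $\mathcal U^{rk}(\mathcal Z)$.

*Step 2: ideal aggregates.* In round $r$, each message receives a label in $[G]$. The label depends only on that message, the labels of earlier rounds and $\mathcal F_r$. The aggregate depends only on the labels and $\mathcal F_r$. We define both by induction on $r$.

Let $h$ be any list of labels for the earlier rounds. Run agent $i$ alone, feeding it the aggregates prescribed by $h$. We may assume it obeys its limits on all inputs. Let $x_{i,h}$ be its message in round $r$, and let $A_{i,h}$ be the event that its earlier messages have the labels prescribed by $h$. The actual list equals $h$ exactly on $\bigcap_iA_{i,h}$.

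Given $\mathcal F_r$, both $x_{i,h}$ and $A_{i,h}$ are determined by the *view* $\omega_i$. This consists of the agent's initial states, their names, its private randomness, and the restriction of $W$ to the layers $j>rk$ of $\mathcal U^{(r-1)k}(\mathcal Z_i)$.

Define
$$\Sigma_h=\sum_i\mathbb E\big[x_{i,h}x_{i,h}^\top\mid A_{i,h},\mathcal F_r\big],$$
omitting terms whose conditioning event has probability zero. Let $P_h$ project onto the eigenvectors of $\Sigma_h$ with eigenvalue at least $\xi$. Since $\operatorname{tr}\Sigma_h\le N$, its rank is at most $N/\xi$. The unit ball of its range therefore has an $\eta/2$-net indexed by $[G]$.

Label each message $x_i$ by a net point nearest to $P_hx_i$, and broadcast the average of these points. With $v_i=(I-P_h)x_i$,
$$\|\hat x-\bar x\|\le\|\bar v\|+\eta/2. \tag{4}$$

*Step 3: the aggregates are admissible.* Condition on $\mathcal F_r$. Let $u$ be a function of $\omega_l$ and $u'$ a function of the other views, both with values in a Euclidean unit ball. We claim that
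$$|\mathbb E\langle u,u'\rangle-\langle\mathbb Eu,\mathbb Eu'\rangle|\le\delta. \tag{5}$$

To see this, condition also on the indices of all initial states. Suppose the sets $\mathcal Z_i$ are disjoint. For vectors $z_i$ in the subspaces appearing in the views, Lemma 3 gives
$$\Big\|\sum_{i\ne l}z_i\Big\|^2\ge(1-N\rho)\sum_{i\ne l}\|z_i\|^2,\qquad\Big|\Big\langle z_l,\sum_{i\ne l}z_i\Big\rangle\Big|\le\rho\sqrt N\,\|z_l\|\Big(\sum_{i\ne l}\|z_i\|^2\Big)^{1/2}.$$
So agent $l$'s subspace has overlap at most $2\sqrt N\rho\le\delta/2$ with the sum of the others. Names and private randomness can be generated from further independent Gaussians, which does not increase the overlap. Fact 2, summed over coordinates with Cauchy–Schwarz, bounds the conditional covariance by $\delta/2$.

If the sets are not disjoint, which has probability at most $\delta/2$, the conditional covariance is at most $1$ in absolute value. The two conditional means depend on the indices of different agents, so they are independent. This proves (5).

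Now fix $h$ and $i\ne i'$. Write $a_l=\mathbf 1_{A_{l,h}}$, $p_l=\mathbb Ea_l$ and $v_l=(I-P_h)x_{l,h}$. The definition of $P_h$ gives
$$\mathbb E[a_iv_iv_i^\top]\preceq p_i\xi I,\qquad\operatorname{tr}\mathbb E[a_{i'}v_{i'}v_{i'}^\top]\le p_{i'} .$$
Use $\langle v_i,v_{i'}\rangle^2=\langle v_iv_i^\top,v_{i'}v_{i'}^\top\rangle$, and separate the agents one at a time with (5). This gives
$$\mathbb E\Big[\langle v_i,v_{i'}\rangle^2\prod_la_l\Big]\le\xi\prod_lp_l+N\delta\le\xi\,\mathbb E\Big[\prod_la_l\Big]+2N\delta ,$$
where the second step uses (5) in the same way. Summing over at most $\mathcal N$ lists shows that the actual remainders satisfy $\mathbb E\langle v_i,v_{i'}\rangle^2\le2\xi$.

By Jensen's and Markov's inequalities, the average of $\langle v_i,v_{i'}\rangle$ over pairs exceeds $\eta^2/4$ with probability at most $32\xi/\eta^4=0.01/T$. Otherwise (1) gives
$$\|\bar v\|\le\mathrm{se}(v)+\eta/2\le\mathrm{se}(x)+\eta/2 .$$
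By (4), all aggregates are admissible with probability at least $0.99$.

*Step 4: the evaluations are admissible.* Fix a label list and an agent, and consider its run alone. The names of unvisited states are independent of everything it has seen, so almost surely it never evaluates at one.

Fix also $q,r,t$. Let $\theta'$ be its $q$th evaluation point if that evaluation occurs after exactly $r$ rounds and $t$ initial states, and let $\theta'=0$ otherwise. Let $\mathcal U=\mathcal U^{rk}(\mathcal Z)$, where $\mathcal Z$ contains its first $t$ initial states. Then $\theta'$ depends on $W$ only through its restriction to $\mathcal U$. Given the states, the restriction to $\mathcal U^\perp$ is independent of $\theta'$. Hence, with $d_0=\dim\mathcal Y$,
$$\mathbb E\|\Pi_{\mathcal U^\perp}W^\top\theta'\|^2\le Q^2d_0/d .$$

For each label list, the same bound holds for the last layer of $W^\top\hat\theta$, because the output uses only the first $Rk<T$ layers of $W$. Also $\mathbb E\|W^\top W-I\|^2=d_0(d_0+1)/d$.

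The number of label lists, agents and triples $(q,r,t)$ does not depend on $d$. The log-probabilities and their gradients are Lipschitz in $y$ when $W$ has operator norm at most $2$. By Markov's inequality and a union bound, for large $d$ the following hold together with probability at least $0.99$:

- the singular values of $W$ lie in $[1/2,2]$;
- every evaluation is correct up to $\eta$;
- the last layer of $W^\top\hat\theta$ has norm less than $\lambda$.

By averaging, some choice of $W$ and distinct names makes the conclusions of Steps 3 and 4 hold with probability at least $0.98$. On this instance, give the ideal answer when it is admissible and the exact answer otherwise. Lemma 1 yields $\mathbb E\|\nabla J(\hat\theta)\|^2\ge0.98\cdot4\epsilon>\epsilon$. ∎

We turn to the upper bounds. Unlike in MFPO, each agent keeps its own momentum, so aggregation errors do not accumulate in it.

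**Proof of Theorem 3.** Put $A=2+4c^2$, $\Delta=HR_{\max}$, $\alpha=1/(2L)$ and $\zeta=\min\{1,K\sqrt\epsilon\}$. Let
$$M=\Big\lceil\frac{1+134L\Delta}{K\epsilon}\Big\rceil,\qquad b=\Big\lceil\frac{A\max\{32,420\sigma_g^2\}K^2}{\zeta N}\Big\rceil,\qquad D=\lceil64AK^24^K\rceil .$$
Start from $\theta_0=0$. Agent $i$ sets $u_{i,0}$ to the average of $g(\theta_0;\tau)$ over $Mb$ trajectories. For $r=0,\dots,M-1$, perform the following steps, where $\mathrm{avg}_D$ averages over $D$ fresh trajectories from the policy in the first argument.

1. Aggregate the vectors $u_{i,r}$ into $\hat u_r$.
2. Agent $i$ sets $y_{i,0}=\theta_r$ and, for $j<K$, sets $y_{i,j+1}=y_{i,j}-\alpha\big(\hat u_r+\mathrm{avg}_D\,g^\Delta(y_{i,j},\theta_r;\tau)\big)$.
3. Aggregate the vectors $y_{i,K}$ into $\theta_{r+1}$.
4. Agent $i$ sets $u_{i,r+1}=(1-\zeta)u_{i,r}+\mathrm{avg}_b\big[\zeta g(\theta_{r+1};\tau)+(1-\zeta)g^\Delta(\theta_{r+1},\theta_r;\tau)\big]$.

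Finally, draw $r<M$ and $j<K$ uniformly, and output the aggregate of the stored vectors $y_{i,j}$ of stage $r$. This takes $2M+1$ rounds and $2Mb+MKD$ trajectories per agent, which are within the stated bounds.

For every $z$ we have $\mathrm{se}(x)^2\le2N^{-2}\sum_i\|x_i-z\|^2$. Therefore
$$\|\hat x-z\|^2\le2\|\bar x-z\|^2+\frac{4c^2}{N^2}\sum_i\|x_i-z\|^2\le\frac AN\sum_i\|x_i-z\|^2. \tag{6}$$

*Local drift.* Condition on the past through step 1 of stage $r$, and put $\varepsilon_r=\hat u_r-\nabla J(\theta_r)$. Define a reference path by
$$z_0=\theta_r,\qquad v_j=\nabla J(z_j)+\varepsilon_r,\qquad z_{j+1}=z_j-\alpha v_j,\qquad\Gamma_r=\sum_{j<K}\|v_j\|^2 .$$
Then $\|z_j-\theta_r\|\le\alpha\sqrt{K\Gamma_r}$ for $j\le K$. By Fact 1, the quantity $\delta_j=(\mathbb E\|y_{i,j}-z_j\|^2)^{1/2}$ satisfies
$$\delta_{j+1}\le\tfrac32\delta_j+\frac{\delta_j+\alpha\sqrt{K\Gamma_r}}{2\sqrt D}\le2\delta_j+\frac{\alpha\sqrt{K\Gamma_r}}{2\sqrt D}.$$
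So $\delta_j^2\le4^K\alpha^2K\Gamma_r/(4D)$. By (6), any admissible aggregate $\hat y_j$ of the vectors $y_{i,j}$ obeys
$$\mathbb E\|\hat y_j-z_j\|^2\le\frac{\alpha^2\Gamma_r}{256K}. \tag{7}$$
In particular, $\mathbb E\|\theta_{r+1}-\theta_r\|^2\le K\Gamma_r/L^2$.

*Descent.* Smoothness gives
$$J(z_{j+1})\le J(z_j)-\tfrac\alpha2\|v_j\|^2+\alpha\|\varepsilon_r\|^2,\qquad\|\nabla J(z_K)\|\le\tfrac32\sqrt{\Gamma_r}+\|\varepsilon_r\| .$$
By (7),
$$\mathbb EJ(\theta_{r+1})-J(z_K)\le\big(\tfrac32\sqrt{\Gamma_r}+\|\varepsilon_r\|\big)\frac{\alpha\sqrt{\Gamma_r}}{16}+\frac{\alpha\Gamma_r}{1024}\le\frac\alpha4\Gamma_r+\alpha\|\varepsilon_r\|^2 .$$
Write $\Gamma=\sum_r\mathbb E\Gamma_r$ and $\mathcal E=K\sum_r\mathbb E\|\varepsilon_r\|^2$. Summing over steps and stages yields
$$\Gamma\le8L\Delta+8\mathcal E. \tag{8}$$

*Gradient error.* In each stage, the error $u_{i,r}-\nabla J(\theta_r)$ is multiplied by $1-\zeta$ and receives a centered increment. These increments are conditionally independent across agents, so the errors of different agents are orthogonal in $L^2$.

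Let $s_r$ be their mean squared norm, averaged over agents. The first inequality of (6) gives $\mathbb E\|\varepsilon_r\|^2\le As_r/N$. By Assumption 2 and Fact 1,
$$s_0\le\frac{\sigma_g^2}{Mb},\qquad s_{r+1}\le(1-\zeta)s_r+\frac2b\big(\zeta^2\sigma_g^2+K\,\mathbb E\Gamma_r\big).$$
Summing, and using $\zeta M\ge1$ and $\zeta^2\le K^2\epsilon$, we obtain
$$\mathcal E\le\frac{AK}{Nb}\Big(3\zeta M\sigma_g^2+\frac{2K\Gamma}\zeta\Big)\le\frac{KM\epsilon}{140}+\frac\Gamma{16}.$$
Together with (8), this gives $\Gamma\le16L\Delta+16KM\epsilon/140$ and $\mathcal E\le L\Delta+2KM\epsilon/140$.

Finally, $\|\nabla J(\hat y_j)\|^2\le3\|v_j\|^2+3\|\varepsilon_r\|^2+3L^2\|\hat y_j-z_j\|^2$. Averaging over $r$ and $j$ and using (7),
$$\mathbb E\|\nabla J(\hat\theta)\|^2\le\frac{4\Gamma+3\mathcal E}{KM}\le\frac{67L\Delta}{KM}+\frac\epsilon2\le\epsilon .\qquad∎$$

**Proof of Theorem 4.** Agent 1 simulates the protocol of Theorem 3 for two agents, with exact averaging, $K=1$ and accuracy $\epsilon/4$. Call the result $\theta^\circ$. In that proof $\Gamma=\mathcal O(1)$, so $\mathbb E\|\theta^\circ\|^2\le M\Gamma/L^2=\mathcal O(1/\epsilon)$.

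Let $\hat\theta_0=0$. In round $r+1$, agent 1 uploads $\theta^\circ-\hat\theta_r$ and the others upload $0$. Everyone sets $\hat\theta_{r+1}=\hat\theta_r+N\hat x$. By (1), $\mathrm{se}(x)=\|\bar x\|$, and so
$$\|\theta^\circ-\hat\theta_{r+1}\|\le c\,\|\theta^\circ-\hat\theta_r\| .$$
Hence $\mathbb E\|\nabla J(\hat\theta_R)\|^2\le\epsilon/2+\mathcal O(c^{2R}/\epsilon)$, which proves the first claim.

In the black-box model, agent 1 instead takes $\mathcal O(1/\epsilon)$ gradient steps of size $1/(2L)$, with batches of size $\mathcal O(1/\epsilon)$. It samples actions from the normalized approximate policy, which changes trajectory probabilities by a factor of at most $e^{2H\eta}$. Each gradient estimate is thus bounded and has bias $\mathcal O(\eta)$. The descent inequality above shows that a uniformly chosen iterate $\theta^\circ$ has $\mathbb E\|\nabla J(\theta^\circ)\|^2\le\epsilon/4$. Its norm is at most a fixed $r_0=\mathcal O(1/\epsilon)$.

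The agent transmits as before, with uploads divided by $r_0$ and aggregates multiplied by $r_0$. Each round multiplies the error by at most $c$ and adds at most $Nr_0\eta$. For the stated $\eta$, the error stays at most $r_0$, so the uploads lie in the unit ball. It falls below $\sqrt\epsilon/(2L)$ within $\mathcal O(\log(1/\epsilon))$ rounds. ∎

## VI. Conclusion

The $\tilde{\mathcal O}(\epsilon^{-1})$ communication bound of MFPO is optimal up to logarithms among span and black-box protocols that tolerate more than one standard error in their averages. In that regime, interaction reduces communication only logarithmically. Below one standard error, a single agent can transmit its own solution, and the number of rounds drops exponentially.

Two questions remain open. One is whether the threshold already appears in polynomial dimension. The other is whether the lower bound survives when agents are given a full description of the policy class.
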